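# Height and Prominence of Ghost Peaks in MUSIC AoA Estimation with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized fast-MUSIC methods for massive-MIMO radar are certified by comparing their pseudo-spectrum with the exact one. This excludes false alarms only if the exact spectrum has no high peaks, or *ghosts*, away from the targets. We ask how high a ghost can be. For a uniform linear array of $M$ elements and the exact signal subspace of $K<M$ targets, with no separation condition, every ghost is at most $\sqrt{3(K+3)}$ times the floor $1/M$. The order is sharp: for $K\ge24$ and $M\ge8K$, two tight clusters can raise a ghost above $\sqrt K/7$ times the floor. In contrast, the prominence of a ghost is bounded by an absolute constant. On any target-free arc, the spectrum is at most 25 times its larger endpoint value. Hence, for any $K$-dimensional subspace estimate with a known error bound, a two-threshold detector covers every target and reports no empty region.

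## I. Introduction

Multiple signal classification (MUSIC) [2] estimates angles of arrival (AoA) from the peaks of a pseudo-spectrum. For large automotive arrays, its main cost is the computation of the signal subspace. Li, Wang, Zhang, Cao and Zhao [1] reduced this cost by column sampling and by random projection, and compared the resulting spectra with the exact one. To conclude that no false target appears, they assume that the exact spectrum stays at a low baseline away from the targets [1, Sec. IV-E]. This assumption is supported by plots.

For a uniform linear array (ULA), it is classical that the exact spectrum is infinite only at the targets. This says nothing about the height of its other peaks. Perturbation bounds [3], [4] control the difference between two spectra and leave the same question open. The closest work is the landscape analysis of Fannjiang, Li and Liao [5, Thm. 5.9], extended to higher dimensions in [6]. It shows that spurious peaks stay within a constant factor of the floor, provided the spatial frequencies are at least $8\pi/M$ apart and the subspace error is small.

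MUSIC, however, is mainly chosen for targets that are closer than this. Near a tight cluster of $K$ targets, the spectrum can exceed the floor by a factor exponential in $K$ across many beamwidths. Any ghost in such a region would be enormous. To our knowledge, the worst case has not been studied.

The contributions of this work, all for a ULA, are as follows.

- We show that every ghost of the exact spectrum has height at most $\sqrt{3(K+3)}/M$, for every target configuration.
- We construct ghosts higher than $\sqrt K/(7M)$ for all $K\ge24$ and $M\ge8K$. Thus the constant bound for separated targets does not extend to all scenes, however large the array.
- We show that a ghost exceeds the higher of two flanking values, on any target-free arc, by at most a factor of 25.
- We deduce a detection guarantee without separation. It covers every $K$-dimensional subspace estimate with a known error bound. It also covers oversampled column sampling of the exact covariance, under a condition on the sampled indices.

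Section II gives the model. Section III states the bounds on ghosts, and Section IV applies them to fast-MUSIC. Section V concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $(\cdot)^H$ is the conjugate transpose.

## II. Pseudo-Spectrum in MIMO Radar

### A. System Model

With half-wavelength spacing, an angle $\theta$ has spatial frequency $\omega=\pi\sin\theta$. We regard $\omega$ as a point of the circle $\mathbb R/2\pi\mathbb Z$. The steering vector is $\mathbf a(\omega)=(e^{im\omega})_{m=0}^{M-1}$.

A *scene* consists of distinct targets $\omega_1,\dots,\omega_K$, with $1\le K<M$. Let $\mathbf U_K$ be an orthonormal basis for the span of their steering vectors. The *exact covariance* is
$$\mathbf S=\mathbf S_0+\sigma^2\mathbf I,\tag{1}$$
where $\mathbf S_0\succeq0$ has the same range as $\mathbf U_K$.

### B. Ghost Peaks

The null spectrum and the pseudo-spectrum are
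$$\rho(\omega)=\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\omega)\|^2,\qquad P(\omega)=1/\rho(\omega).$$
Since $\rho\le M$, the pseudo-spectrum has the floor $1/M$. A *ghost* is a local maximum of $P$ at a point that is not a target.

## III. Performance Bounds for the Exact Pseudo-Spectrum

### A. Upper Bound on the Height

**Theorem 1.** *For every scene and every ghost $\omega_0$,*
$$P(\omega_0)\le\frac{\sqrt{3(K+3)}}{M}.$$

Thus, moving uphill from any point above this level leads to a true target. For ten targets, the level is less than 8 dB above the floor. The proof is in Appendix B.

### B. Lower Bound on the Height

**Theorem 2.**

*(a) If $K\ge1$ and $M=K+2$, some scene has a ghost with $P(\omega_0)>\sqrt{(K+2)/\pi}\,/M$.*

*(b) If $K\ge24$ and $M\ge8K$, some scene has a ghost with $P(\omega_0)>\sqrt K/(7M)$.*

Part (a) shows that the constant $\sqrt3$ in Theorem 1 cannot be lowered below $1/\sqrt\pi$. Part (b) covers the massive-MIMO regime $K\ll M$. Its scene consists of two tight clusters with a tuned spacing, plus one distant target if $K$ is odd. The ghost lies between the clusters. The construction was suggested by the "birth of a cut" in random matrix theory [8], but no result from that theory is used. The proof is in Appendix C.

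### C. Upper Bound on the Prominence

**Theorem 3.** *For every scene and every closed arc $[\omega_-,\omega_+]$ containing no target,*
$$P(\omega)\le25\max\{P(\omega_-),P(\omega_+)\}\qquad\text{for all }\omega\in[\omega_-,\omega_+].$$

A high ghost is therefore a bounded ripple on the skirt of a true peak. The proof is in Appendix D.

## IV. Accurate Detection by Fast-MUSIC

Let $\tilde{\mathbf U}$ have orthonormal columns, and suppose we know a number
$$\varepsilon\ge\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^H)\mathbf U_K\|.$$
For the two fast methods applied to (1), such bounds follow from [1, Lemmas 5 and 6]. For a sample covariance, $\varepsilon$ must also include the statistical error. Put
$$\tilde R(\omega)=\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^H)\mathbf a(\omega)\|/\sqrt M .$$

We use two thresholds, as in hysteresis edge detection [10]. A *detection* is a connected component of $\{\tilde R\le11\varepsilon\}$ that contains a point with $\tilde R\le\varepsilon$.

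**Theorem 4.** *Assume one of the following.*

*(a) $\tilde{\mathbf U}$ has $K$ columns.*

*(b) $\tilde{\mathbf U}$ is a basis for the span of the columns of (1) indexed by $\mathcal I\subset\{0,\dots,M-1\}$, and*
$$\eta:=\sum_{j\in\mathcal I}\frac{K+1}{\min(j+1,M-j)}\le\frac34 .$$

*Then every target lies in a detection, and every detection contains a target. If $2\varepsilon<(3(K+3))^{-1/4}$, this also holds with $3\varepsilon$ in place of $11\varepsilon$. In case (b), the approximate spectrum $\tilde P=1/(M\tilde R^2)$ moreover satisfies $\tilde P\le P/(1-\eta)$.*

An upper bound on $\tilde P$ for column sampling was left open in [1]. The last assertion gives one in model (1), at every signal-to-noise ratio. For $p$ uniformly sampled columns, $\mathbb E\eta\le2p(K+1)(1+\ln M)/M$. By Markov's inequality, (b) holds with high probability when $pK\ln M\ll M$.

A detection may contain several targets, so the theorem makes no claim about resolving them.

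## V. Conclusion

For a ULA with an exact signal subspace, the highest possible ghost is $\Theta(\sqrt K)$ times the floor, uniformly for $K\ge24$ and $M\ge8K$. The prominence of every ghost is bounded by an absolute constant. These bounds replace the baseline assumption in the analysis of fast-MUSIC. The best constants in Theorems 1 and 3 remain open.

## Appendix

We use standard facts on orthogonal polynomials [7, Chs. III and XI]. On the line, these are the three-term recurrence, the description of the zeros as the simple eigenvalues of a Jacobi matrix, and Gauss quadrature. On the circle, we use the Christoffel–Darboux formula, stated in Lemma 3.

### A. Analysis of the Noise Subspace

Rotating all frequencies is a unitary change of coordinates. We may therefore place any given non-target point at $\omega=0$. Put
$$\rho_0=\rho(0),\qquad n=M-K,\qquad t=\tan(\omega/2),\qquad d\nu=\frac{dt}{\pi(1+t^2)^M}.$$
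To $\mathbf b\in\mathbb C^M$ associate the polynomial
$$F(t)=\sum_{m=0}^{M-1}\bar b_m(1+it)^m(1-it)^{M-1-m}=(1-it)^{M-1}\mathbf b^H\mathbf a(\omega).\tag{2}$$
This is a bijection onto the polynomials of degree less than $M$, and $\|F\|^2:=\int|F|^2d\nu=\|\mathbf b\|^2$. The noise subspace corresponds to
$$\mathcal H=\{qf:\deg f<n\},\qquad q(t)=\prod_{k=1}^K(1-c_kt),\qquad c_k=\cot(\omega_k/2).$$
A target at $\pi$ has $c_k=0$ and forces the coefficient of $t^{M-1}$ to vanish. For any orthonormal basis $(F_l)$ of $\mathcal H$,
$$\rho(\omega)=(1+t^2)^{1-M}\sum_{l=0}^{n-1}|F_l(t)|^2.\tag{3}$$
We also use (3) to define $\rho$ when some $c_k$ coincide. Lemmas 1 and 2 remain valid in that case.

Choose $F_l(t)=q(t)t^{n-1}p_{n-1-l}(1/t)$. Here $p_0,\dots,p_{n-1}$ are the orthonormal polynomials for the image of $q^2t^{2n-2}d\nu$ under $t\mapsto1/t$. This measure has finite moments up to order $2n-2$.

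Each $F_l$ is real, has only real zeros, and vanishes to order exactly $l$ at $0$. In particular, $F_1,\dots,F_{n-1}$ span $\mathcal H_1=\{F\in\mathcal H:F(0)=0\}$. The three-term recurrence reads
$$F_l/t=\alpha_lF_{l-1}+\beta_lF_l+\alpha_{l+1}F_{l+1},\qquad1\le l<n,\tag{4}$$
with $\alpha_n=0$ and all other $\alpha_l>0$. Write $\alpha=\alpha_1$ and $\beta=\beta_1$.

Let $\mathbf J$ be the Jacobi matrix with diagonal $\beta_1,\dots,\beta_{n-1}$ and off-diagonal $\alpha_2,\dots,\alpha_{n-1}$. Define the symmetric matrix $\mathbf D$ of size $M-1$ and the number $A$ by
$$\mathbf D=\operatorname{diag}(c_1,\dots,c_K)\oplus\mathbf J,\qquad A=\operatorname{tr}(\mathbf I+\mathbf D^2).$$
Let $\mathbf D'$ be $\mathbf D$ without the row and column of $\beta_1$. From the zeros of $p_{n-1}$ and $p_{n-2}$, and from (3) and (4) at $t=0$,
$$F_0=\sqrt{\rho_0}\det(\mathbf I-t\mathbf D),\qquad F_1=\alpha\sqrt{\rho_0}\;t\det(\mathbf I-t\mathbf D').\tag{5}$$
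If $n=1$, then $\mathbf J$ is empty and we take $\alpha=0$, $F_1=0$.

**Lemma 1.** *If $0$ is a local minimum of $\rho$, then $\operatorname{tr}\mathbf D=0$ and $\alpha^2\ge A$. In particular, $n\ge2$ and $\alpha^2\ge M-1\ge2$. If $\operatorname{tr}\mathbf D=0$ and $\alpha^2>A$, then $0$ is a strict local minimum.*

*Proof.* By (3) and (5),
$$\ln(\rho/\rho_0)=-2t\operatorname{tr}\mathbf D+(\alpha^2-A)t^2+O(t^3).\qquad\blacksquare$$

**Lemma 2.** *If $n\ge2$, then*
$$\cot\frac{\pi(K+2)}{2M}\le\|\mathbf J\|\le\cot\frac{\pi}{2M},\qquad A-\|\mathbf D\|^2\ge\Lambda^2,\quad\text{where }\Lambda=\frac{2M}{\pi\sqrt{K+3}}.$$

*Proof.* Consider the form $\int(1+t^{-2})|F|^2d\nu$ on all polynomials of degree less than $M$ that vanish at $0$. With $z=e^{i\omega}$, we have $1+t^{-2}=4/|1-z|^2$. Also $\mathbf b^H\mathbf a=(1-z)G(z)$ with $\deg G\le M-2$.

In the coefficients of $G$, the form has matrix $4\mathbf I$, while $\|F\|^2$ has the tridiagonal matrix $(-1,2,-1)$ of size $M-1$. The eigenvalues of the form are therefore
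$$\lambda_k=\csc^2\frac{\pi k}{2M},\qquad1\le k<M.$$
Put $\lambda_M=1$.

The subspace $\mathcal H_1$ has codimension $K$. By (4), the form restricted to it has matrix $\mathbf I+\mathbf J^2+\alpha^2\mathbf e_1\mathbf e_1^T$. Apply interlacing to the restriction and then to the rank-one term. The $j$-th largest eigenvalue of $\mathbf I+\mathbf J^2$ thus lies in $[\lambda_{j+K+1},\lambda_j]$, the lower bound being trivial for $j=n-1$. Taking $j=1$ gives the first claim.

Removing the largest eigenvalue of $\mathbf D^2$ from the trace leaves
$$A-\|\mathbf D\|^2\ge K+1+\sum_{k=K+3}^M\lambda_k.$$
If $M=K+2$, then $K+1\ge\Lambda^2$. Otherwise let $x=\pi(K+3)/(2M)\le\pi/2$. Comparison with an integral, together with $\cot x\ge1/x-x/2$, gives
$$\sum_{k=K+3}^M\lambda_k\ge\frac{2M}\pi\cot x\ge\Lambda^2-\frac{K+3}2.$$
Since $K+1\ge(K+3)/2$, the second claim follows. ∎

### B. Proof of Theorem 1

Place the ghost at $0$ and put $s=\|\mathbf D\|$. By Lemma 1,
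$$|\beta|\le s\le\alpha,\qquad\|\mathbf D'\|\le s,\qquad\operatorname{tr}\mathbf D'=-\beta.$$
Let $g=F_1/t$. Then $\|tg\|=1$, and (4) gives $\|g\|^2\ge\alpha^2+\beta^2$.

Take $r>1$ with $rs/\alpha\le5/4$, and put $T=r/\alpha$. For real $u\le5/4$ we have $|1-u|\le e^{-u}$. Applying this to the eigenvalues of $t\mathbf D'$ in (5) gives
$$g(t)^2\le\alpha^2\rho_0e^{2\beta t}\qquad(|t|\le T).$$
With $x=\beta^2/\alpha^2$, it follows that
$$r^2(1+x)-1\le\int(T^2-t^2)g^2d\nu\le\frac{\alpha^2\rho_0}{\pi}\int_{-T}^T(T^2-t^2)e^{2\beta t}dt=\frac{4r^3\rho_0}{3\pi\alpha}\Psi(4r^2x),\tag{6}$$
where
$$\Psi(v)=\frac{3(\sqrt v\cosh\sqrt v-\sinh\sqrt v)}{v^{3/2}}=1+\frac v{10}+\frac{v^2}{280}+\cdots.$$
All coefficients are positive, so $\Psi$ is convex on $[0,\infty)$. Also $\Psi(6)=1.743\ldots<7/4$ and $\Psi(25/4)=1.781\ldots<2$.

*Case 1: $s^2\le\alpha^2/2$.* Take $r=\sqrt3$. Since $x\le1/2$, convexity gives $\Psi(12x)\le1+3x/2$. By Lemmas 1 and 2, $\alpha\ge\Lambda$. Hence (6) yields
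$$\rho_0\ge\frac{\pi\alpha}{2\sqrt3}\ge\frac{\pi\Lambda}{2\sqrt3}.$$

*Case 2: $s^2>\alpha^2/2$.* Now $\alpha^2\ge\Lambda^2+s^2$ implies $\alpha>\sqrt2\Lambda$. Take $r=5/4$. Since $x\le1$, convexity gives $\Psi(25x/4)\le1+x$. Hence (6) yields
$$\rho_0\ge\frac{27\pi\alpha}{125}>\frac{\pi\Lambda}{2\sqrt3}.$$

Since $\pi\Lambda/(2\sqrt3)=M/\sqrt{3(K+3)}$, the theorem follows. ∎

Both cases also show that, at every ghost,
$$\alpha\le\tfrac32\rho_0.\tag{7}$$

### C. Proof of Theorem 2

The Gram matrix of the basis $(qt^l)$ depends continuously on $(c_k)$. So do $\mathbf J$ and, uniformly near $0$, the function $\rho$. A strict local minimum therefore survives a small perturbation that makes the $c_k$ distinct, with nearly the same value. Thus we may work with repeated $c_k$.

For (a), take all $c_k=0$. Then $\mathcal H=\operatorname{span}\{1,t\}$, $\mathbf D=0$ and $A=M-1$. Moreover,
$$\alpha^2=\frac{\int d\nu}{\int t^2d\nu}=2M-3>A.$$
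Lemma 1 gives a strict local minimum. By Wallis' inequality,
$$P(0)=\int d\nu=4^{1-M}\binom{2M-2}{M-1}>\frac1{\sqrt{\pi M}},$$
which proves (a).

For (b), put $L=2\lfloor K/2\rfloor\ge24$ and $y=t^2$. Let $L/2$ of the $c_k$ equal $1/\phi$, and let $L/2$ equal $-1/\phi$. If $K$ is odd, let the last one be $0$. Then $q=(1-y/\phi^2)^{L/2}$. By symmetry $F_0$ is even, so $\operatorname{tr}\mathbf D=0$ and
$$F_0=\sqrt{\rho_0}\,q\prod_{j\ge1}(1-y/y_j),\qquad\|\mathbf J\|^{-2}=y_1<y_2<\cdots.$$

By Lemma 2, $\phi\|\mathbf J\|$ tends to $0$ with $\phi$, and exceeds $2$ at $\phi=4K/M$. We may therefore fix $\phi<4K/M$ with
$$y_1=\phi^2/4.$$
Since $M\ge8K$, we have $\phi<1/2$ and $M\phi^4\le K/2\le L$.

In this subsection let $g=q\prod_{j\ge2}(1-y/y_j)$ and $\mu=\int yg^2d\nu$. We have $yg\in\mathcal H_1$, so $\langle yg,F_0\rangle=0$. Also $g(0)=1$, so $\langle g,F_0\rangle=\rho_0^{-1/2}$. These two identities read
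$$\int y^2g^2d\nu=y_1\mu,\qquad\int(1-y/y_1)g^2d\nu=\frac1{\rho_0}.\tag{8}$$
Let $I_k$ and $O_k$ be the integrals of $y^kg^2d\nu$ over $|t|<\phi$ and $|t|\ge\phi$, respectively.

**Lemma 3 (zeros between the clusters).** *We have $y_j\ge\phi^2$ for all $j\ge2$.*

*Proof.* Suppose exactly $r\ge2$ of the $y_j$ are less than $\phi^2$. Write $g=\ell(y)v(t)$, where $\ell(y)=\prod_{j=2}^r(1-y/y_j)$.

Since $F_0\perp\mathcal H_1$, the polynomial $(1-y/y_1)\ell$ is orthogonal to all polynomials in $y$ of degree less than $r$, for the measure $yv^2d\nu$. Hence $y_1,\dots,y_r$ are the nodes of a Gauss rule with positive weights, exact up to degree $2r-1$.

Apply this rule to $y^k\ell\ell'$ for $k=1,2$. This polynomial vanishes at $y_2,\dots,y_r$ and is negative at $y_1$. Thus
$$\int y^{k+1}\ell\ell'v^2d\nu\le0.$$
For $y\ge\phi^2$ we have $y\ell'/\ell\ge1$. So the region $|t|\ge\phi$ contributes at least $O_k$ to this integral.

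On $|t|<\phi$, the density $w=v^2\,d\nu/dt$ satisfies $tw'\le-2Lyw/\phi^2$, and $w(\pm\phi)=0$. Also $y^{k+1}\ell\ell'=\frac14t^{2k+1}\frac d{dt}\ell(t^2)^2$. Integration by parts now gives
$$4O_k+\frac{2L}{\phi^2}I_{k+1}\le(2k+1)I_k,\qquad k=1,2.$$
In particular, $O_2\le\frac54I_2$ and $I_2\le\frac{3\phi^2}{2L}\mu$. By (8),
$$\frac{\phi^2}4\mu=I_2+O_2\le\frac{27\phi^2}{8L}\mu.$$
This contradicts $L\ge24$. ∎

**Completion of the proof of (b).** Put
$$X=\frac L{\phi^2}+\sum_{j\ge2}\frac2{y_j},\qquad A_1=X+M.$$
Then $A=A_1+2/y_1-1$ and $A_1y_1\ge L/4\ge6$.

*Step 1: the origin is a strict local minimum.* Let $w=g^2\,d\nu/dt$. For $|t|<\phi$, Lemma 3 gives
$$-\frac{tw'}{2w}=\frac{Ly}{\phi^2-y}+\sum_{j\ge2}\frac{2y}{y_j-y}+\frac{My}{1+y}\ge A_1y+\Big(\frac L{\phi^4}-M\Big)y^2\ge A_1y.$$
Integration by parts yields $I_0\ge2A_1I_1$. By (8), $O_1\le y_1\mu/\phi^2=\mu/4$. Hence $\mu\le\frac43I_1\le2I_0/(3A_1)$. Using (8) again,
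$$\frac1{\rho_0}\ge I_0-\frac\mu{y_1}\ge\max\Big\{\frac89I_0,\ \Big(\frac32A_1-\frac1{y_1}\Big)\mu\Big\}.\tag{9}$$

The polynomial $tg\in\mathcal H_1$ has derivative $1$ at $0$. By (5), its coefficient along $F_1$ is $1/(\alpha\sqrt{\rho_0})$. Thus $\mu\ge1/(\alpha^2\rho_0)$, and (9) gives
$$\alpha^2\ge\frac32A_1-\frac1{y_1}\ge A_1+\frac2{y_1}>A.$$
Lemma 1 now applies.

*Step 2: a bound on $A_1$.* We have $0\le g\le1$ on $|t|\le\phi/2$, so (8) gives $1/\rho_0\le\phi/\pi$. The Cauchy–Schwarz inequality in (2), followed by a geometric sum, gives $|F_0(i\phi)|^2\le(1+\phi)^{2M}/(4\phi)$. Since $1+u\ge2^u$ on $[0,1]$, Lemma 3 implies
$$2^{X\phi^2}\le|F_0(i\phi)|^2/\rho_0\le e^{2M\phi}.$$
Thus $X\phi\le2M/\ln2$. Also $X\phi^2\ge L$. Therefore
$$A_1=\frac{(X\phi)^2}{X\phi^2}+M\le\Big(\frac4{\ln^22}+\frac18\Big)\frac{M^2}L<8.46\,\frac{M^2}L.$$

*Step 3: the height.* On $[0,1/4]$ we have $1-u\ge e^{-4u/3}$. So $w\ge\pi^{-1}e^{-4A_1t^2/3}$ for $|t|\le\phi/2$. Since $A_1y_1\ge6$,
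$$I_0\ge\sqrt{\frac3{4\pi A_1}}\operatorname{erf}(\sqrt8)>\frac{0.488}{\sqrt{A_1}}.$$
By (9) and $L\ge24K/25$,
$$P(0)>0.149\,\frac{\sqrt L}M>\frac{\sqrt K}{7M}.\qquad\blacksquare$$

### D. Proof of Theorem 3

We extend $\rho$ into the unit disk. For an orthonormal basis $(\mathbf b_l)$ of the noise subspace, put $B_l(z)=\sum_m\bar b_{l,m}z^m$ and
$$\Phi(z)=|z|^{1-M}\sum_l|B_l(z)|^2,\qquad0<|z|\le1.$$
This function does not depend on the basis, and $\Phi(e^{i\omega})=\rho(\omega)$.

**Lemma 4.**

*(i) The function $\ln[(1-|z|^2)\Phi(z)]$ is superharmonic for $0<|z|<1$, and $\sum_l|B_l(0)|^2>0$.*

*(ii) For each $\omega$, $\Phi(e^{i\omega-h})$ is nondecreasing in $h\ge0$. If $\omega$ is not a target, some unit noise vector has a polynomial $B$ with $|z|^{1-M}|B(z)|^2\ge\rho(\omega)$ along this radius.*

*(iii) If $0$ is a ghost, then $\Phi(e^{-h})\le\rho_0e^{\alpha^2h^2/2}$.*

*Proof.* (i) Let $Q(z)=\prod_k(z-e^{i\omega_k})$, and let $\varphi_l$ be the orthonormal polynomials for $|Q|^2d\omega/2\pi$. We may take $B_l=Q\varphi_l$. The Christoffel–Darboux formula states that
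$$(1-|z|^2)\sum_{l<n}|\varphi_l|^2=|\varphi_n^*|^2(1-|\Theta|^2),\qquad\Theta=\varphi_n/\varphi_n^*.$$
In the open disk, $Q$ and the reversed polynomial $\varphi_n^*$ have no zeros, and $|\Theta|<1$. Finally, $\ln(1-|\Theta|^2)=-\sum_{j\ge1}|\Theta|^{2j}/j$ is superharmonic.

(ii) By continuity it suffices to treat a non-target point, which we place at $0$. The point $z=e^{-h}$ corresponds to $t=i\tau$, where $\tau=\tanh(h/2)$. For the basis of Appendix A,
$$|z|^{1-M}|B_l(z)|^2=(1-\tau^2)^{1-M}|F_l(i\tau)|^2.$$
This is nondecreasing in $\tau$, because $F_l$ has only real zeros. For the second claim, take $B=B_0$.

(iii) By (4), $(\mathbf I-t\mathbf J)(F_1,\dots,F_{n-1})^T=\alpha tF_0\mathbf e_1$. Since $\|(\mathbf I-i\tau\mathbf J)^{-1}\|\le1$,
$$\Phi(e^{-h})\le\rho_0(1+\alpha^2\tau^2)\prod_d\frac{1+d^2\tau^2}{1-\tau^2},$$
where $d$ runs over the $M-1$ eigenvalues of $\mathbf D$. Each factor in the product equals
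$$1+(1+d^2)\sinh^2\frac h2\le\cosh^2\frac{h\sqrt{1+d^2}}2\le e^{(1+d^2)h^2/4}.$$
Hence $\Phi(e^{-h})\le\rho_0e^{(\alpha^2+A)h^2/4}$. Lemma 1 completes the proof. ∎

**Completion of the proof.** Suppose the theorem fails. Then the minimum of $\rho$ on the arc is attained at an interior point. This point is a ghost, and we place it at $0$. We have $\rho(\omega_\pm)>25\rho_0$.

Put $\delta=2.3\alpha$, $h_0=1/\delta$ and $h_1=2/\alpha$. By (7) and $\rho_0<M/25$, we have $\delta<M-1$. Thus
$$\psi(z)=|z|^\delta\Phi(z)/\rho_0$$
tends to infinity at the origin, and we set $\psi(0)=\infty$. We construct two disjoint paths that must cross.

*Step 1: a path in $\{\psi>1\}$ from $e^{i\omega_-}$ to $e^{i\omega_+}$.* Fix $\omega\in\{\omega_-,\omega_+\}$. Take $B$ from Lemma 4(ii), and put $z_0=e^{i\omega-h_0}$. On the segment from $e^{i\omega}$ to $z_0$ we have $\psi>25/e>1$.

Let $u$ be the harmonic extension of $\ln(\rho_0+|B|^2)$ from the unit circle. Then $u\ge\ln\rho_0$. The Poisson kernel at $z_0$ is at most
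$$\coth(h_0/2)\le1+2\delta\le5.4\alpha\le8.1\rho_0,$$
where we used $\alpha\ge\sqrt2$ and (7). Since $|B|^2$ has mean $1$ on the circle, Jensen's inequality gives $u(z_0)\le\ln(9.1\rho_0)$.

The function
$$v=\ln\big(|z|^{\delta+1-M}|B|^2\big)-u$$
is subharmonic in the punctured disk and negative on the circle. It satisfies $v\le\ln\psi$ and $v(z_0)>\ln\frac{25}{9.1e}>0$. By the maximum principle, the component of $\{v>0\}$ containing $z_0$ accumulates at the origin.

Thus both points $e^{i\omega_\pm}$ are joined to the origin within $\{\psi>1\}$.

*Step 2: a path in $\{\psi\le1\}$ from $1$ to a point of the circle outside the arc.* By Lemma 4(iii), $\psi\le1$ on the segment from $1$ to $z_1=e^{-h_1}$, and $\psi(z_1)\le e^{-2.6}$.

Put $f=(1-|z|^2)\psi$ and $c=(1-e^{-2h_0})/e$. Since $1-e^{-2h}$ is concave and $h_1/h_0=4.6$,
$$f(z_1)\le4.6\,e^{-2.6}(1-e^{-2h_0})<c.$$
Let $\Omega$ be the component containing $z_1$ of the set $\{f<c\}$ in the closed disk $|z|\le e^{-h_0}$. It is relatively open, hence path-connected, and it avoids a neighbourhood of the origin. On $\Omega$ we have $\psi<1/e$.

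By Lemma 4(i), $\ln f$ is superharmonic. The minimum principle therefore forces $\Omega$ to contain a point $e^{i\xi-h_0}$ of the bounding circle. At this point $\Phi<\rho_0$. By Lemma 4(ii), $\Phi<\rho_0$ on the whole segment from this point to $e^{i\xi}$. So $\psi<1$ on that segment and $\rho(\xi)<\rho_0$. Hence $\xi$ lies outside $[\omega_-,\omega_+]$.

The two paths lie in the closed disk, and their endpoints alternate on the circle. They must therefore meet, which is a contradiction. ∎

### E. Proof of Theorem 4

Put $R=\sqrt{\rho/M}$. Splitting $\mathbf a$ into its signal and noise components gives $\tilde R\le R+\varepsilon$. Hence every target lies in a detection. We next show that
$$\tilde R(\omega)\le\varepsilon\quad\Longrightarrow\quad R(\omega)\le2\varepsilon.\tag{10}$$

In case (a), the two subspaces have equal dimension, so $\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\tilde{\mathbf U}\|\le\varepsilon$. Exchanging their roles gives $R\le\tilde R+\varepsilon$, and (10) follows.

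In case (b), we use the shift argument of Borwein and Erdélyi [9]. Let $V$ be the span of the sequences $(e^{im\omega})_{m\in\mathbb Z}$ and $(e^{im\omega_k})_{m\in\mathbb Z}$. It is shift-invariant and has dimension at most $K+1$.

Fix $j\in\mathcal I$ and put $N=\min(j+1,M-j)$. Restrict $V$ to a window of $N$ consecutive indices. The orthogonal projector onto this restriction has trace at most $K+1$, so one of its diagonal entries is at most $(K+1)/N$. Shift the window so that this entry falls at $j$. The window then lies in $\{0,\dots,M-1\}$, and hence
$$|f_j|^2\le\frac{K+1}N\sum_{m=0}^{M-1}|f_m|^2\qquad(f\in V).$$

By (1), the sampled columns lie in the span of $\mathbf U_K$ and the coordinate vectors indexed by $\mathcal I$. Therefore
$$M\tilde R^2\ge\min_{\mathbf x}\sum_{m\notin\mathcal I}|(\mathbf a-\mathbf U_K\mathbf x)_m|^2\ge(1-\eta)\rho.$$
This proves $\tilde P\le P/(1-\eta)$ and $R\le2\tilde R$, so (10) holds.

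Now let $\omega$ be a non-target point with $\tilde R(\omega)\le\varepsilon$. Consider the two arcs from $\omega$ to the adjacent targets. If each contained a point with $R>5R(\omega)$, the arc between those points would violate Theorem 3. So on one of the two arcs we have $R\le10\varepsilon$, and hence $\tilde R\le11\varepsilon$. The detection containing $\omega$ thus contains a target.

Finally, suppose $2\varepsilon<(3(K+3))^{-1/4}$. If each arc contained a point with $R>R(\omega)$, there would be a ghost between those points with $R\le2\varepsilon$. This contradicts Theorem 1. So $\tilde R\le3\varepsilon$ on one of the two arcs. ∎
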